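\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,bm}

\def\D{\Delta}
\def\la{\lambda}
\def\e{\varepsilon}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\Sph{\mathbb{S}}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\title{Sharp Probability Bounds for Ill-Conditioning of the Trust-Region Subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Wu introduced condition numbers for the solution and the Lagrange multiplier of the trust-region subproblem (TRS), and gave an example in which both stay small in the nearly hard case. We ask how often these numbers are large when the linear term of a nonconvex TRS of radius $\D$ carries Gaussian noise of size $\sigma$, and we give three answers. First, we find the worst possible distribution of the sensitivity of the solution. The $k$-th smallest eigenvalue of the projected Hessian stochastically dominates $\sigma\chi_{k+1}/\D$, and this is best possible in every dimension, for every $k$ and at every level. In particular, the mean absolute condition number is at most $\sqrt{\pi/2}\,\D/\sigma$, whatever the matrix and the dimension. Second, we determine the worst-case tail of the condition number of the multiplier up to absolute constants. Its mean grows only like $\sigma^{-1/3}$. Third, for a fixed matrix with a simple smallest eigenvalue, the two tails are asymptotic to explicit multiples of $t^{-5/2}$ and $t^{-5}$, and both means remain bounded when the TRS is conditioned to be arbitrarily close to the hard case. By contrast, the condition number of the shifted Hessian then has infinite mean.
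\end{abstract}

\section{Introduction}
We study the conditioning of the trust-region subproblem (TRS) \cite{CGT}
\begin{equation}\label{trs}
\min_{\|\bm x\|\leq\D}\left\{\frac12\bm x^TA\bm x+\bm x^T\bm g\right\},
\end{equation}
where $A\in\RR^{n\times n}$ is symmetric, $n\geq2$, $\bm g\in\RR^n$ and $\D>0$. This problem is solved at each step of a trust-region method, and it also occurs in regularization and in constrained eigenvalue problems. Its minimizers are described by a classical theorem.

\begin{theorem}{\rm\cite{CGT,MS}}\label{kkt}
A feasible vector $\bm x_*$ solves \eqref{trs} if and only if, for some $\la_*\geq0$, the matrix $A_*=A+\la_*I$ is positive semidefinite, $A_*\bm x_*=-\bm g$, and $\la_*(\D-\|\bm x_*\|)=0$.
\end{theorem}

Let $\alpha_1\leq\cdots\leq\alpha_n$ be the eigenvalues of $A$ in {\it increasing} order, with orthonormal eigenvectors $\bm u_1,\ldots,\bm u_n$. Coordinates refer to this basis, so that $g_i=\bm u_i^T\bm g$. Put
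$$
\gamma_i=\alpha_i-\alpha_1,\qquad \gamma=\gamma_2,\qquad L=\gamma_n,\qquad \delta=\la_*+\alpha_1,\qquad d_i=\gamma_i+\delta .
$$
The $d_i$ are the eigenvalues of $A_*$. The TRS is in the \emph{easy case} if $\delta>0$, in the \emph{hard case} if $\delta=0$, and in the \emph{nearly hard case} if $\delta$ is small. The hard case needs $\alpha_1\leq0$, and we assume this inequality unless stated otherwise; positive definite matrices are treated in Remark \ref{pd}. If $g_1\neq0$, then $\delta>0$, $\la_*>0$, and $\bm v=\bm x_*/\D$ is a unit vector.

Feng and Wu \cite{FW} differentiated $\bm x_*$ and $\la_*$ along a perturbation $(A+\e E,\bm g+\e\bm e)$. With $P=I-\bm v\bm v^T$, they obtained $\bm x_*'(0)=-(PA_*P)^\dag(E\bm x_*+\bm e)$ and the condition numbers
\begin{equation}\label{cond}
s(\bm x_*)=\|A_*\|\,\|(PA_*P)^\dag\|,\qquad
s(\la_*)=\frac{\|A_*^{-1}\bm v\|}{\bm v^TA_*^{-1}\bm v}\max\Big\{1,\frac1\D\Big\}.
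\end{equation}
Let $\mu_1\leq\cdots\leq\mu_{n-1}$ be the eigenvalues of the projected Hessian $PA_*P$ on $\bm v^\perp$, and let $\tau=\tan\angle(\bm v,A_*^{-1}\bm v)$. The numbers $1/\mu_k$ are the nonzero singular values of $\partial\bm x_*/\partial\bm g$, so $1/\mu_1$ is the absolute condition number of the solution. Moreover,
$$
s(\bm x_*)=\frac{d_n}{\mu_1},\qquad s(\la_*)=\sqrt{1+\tau^2}\,\max\Big\{1,\frac1\D\Big\}.
$$
It is shown in \cite{FW} that $d_n/d_2\leq s(\bm x_*)\leq\kappa(A_*)=d_n/d_1$. A $2\times2$ example there has $\kappa(A_*)\to\infty$ while both numbers in \eqref{cond} remain bounded. This raises a question: {\it is that example the rule, and how often is a TRS really ill-conditioned?} We pose it in the setting of smoothed analysis \cite{SST}. The data $A$, $\D$ and $\bar{\bm g}$ are arbitrary, and
\begin{equation}\label{model}
\bm g=\bar{\bm g}+\bm\xi,\qquad \bm\xi\sim N(\bm 0,\sigma^2I),\qquad R=\frac{\D L}{\sigma}.
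\end{equation}

Stability of the TRS has been studied through semicontinuity, error bounds and generic smoothness \cite{JL,LTY,WH}; those results are not probabilistic. The closest probabilistic work that we know is by Carmon and Duchi \cite{CD}. They add noise to $\bm g$ to keep Krylov methods away from the hard case, and use a lower bound on $|g_1|$. Applied to conditioning, this idea gives $1/\mu_1\leq1/\delta\leq\D/|g_1|$. The resulting tail bound has order $t^{-1}$ and does not give a finite mean. The general theorems of Demmel \cite{Dem} and of B\"urgisser, Cucker and Lotz \cite{BCL} concern reciprocal distances to algebraic sets, and their bounds depend on the dimension. For Gaussian $A$ and $n\to\infty$, the problem on the sphere is a spin glass model, whose minimum value, stationary points and overlaps are studied in \cite{BCLW,FL}. We know of no earlier result on the distribution of the numbers \eqref{cond}.

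Our contributions are as follows. First, we prove that for all $n$, $1\leq k<n$ and $\e>0$,
\begin{equation}\label{main0}
\sup_{A,\,\bar{\bm g}}\ \PP(\D\mu_k\leq\e)=\PP(\sigma\chi_{k+1}\leq\e).
\end{equation}
Interlacing alone gives an upper bound with $\chi_k$ on the right, and the extra degree of freedom is what makes $\EE(1/\mu_1)$ finite. For a square matrix with real Gaussian noise, the worst case is also known exactly \cite{BKMS,SST}, but there the bound grows with $n$ and the mean is infinite. Second, we show that the worst case of $\PP(\tau\geq t)$ for given $R$ and $t\geq1$ is
$$
\min\{1,Rt^{-3}\}\cdot\min\{1,Rt^{-2}\}
$$
up to absolute constants. Third, for fixed $A$ with $\gamma>0$, we compute the leading terms of the tails of $\kappa(A_*)$, $s(\bm x_*)$ and $s(\la_*)$, whose exponents are $1$, $5/2$ and $5$. We also bound the means of the last two given {\it any} value of $\delta>0$. In this sense the example of Feng and Wu is the rule.

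Section 2 gives bounds that allow the radius to depend on the noise. Section 3 contains the distributional results, with examples that prove their sharpness. Section 4 treats the nearly hard case, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $(\cdot)^\dag$ is the Moore--Penrose inverse, $\Sph^{k}$ is the unit sphere of $\RR^{k+1}$, and $\chi_k$ is the norm of a standard Gaussian vector in $\RR^k$. We write $m=\bm v^TA_*^{-1}\bm v$. Dividing $\bm g$, $\bar{\bm g}$, $\sigma$ and $\D$ by a common factor changes none of $\delta,\bm v,\mu_k,\tau$. In proofs we may therefore take $A$ diagonal and, when convenient, $\D=1$.

\section{Bounds That Hold for Every Radius}
This section collects deterministic estimates, under the assumption $g_1\neq0$. The first lemma is classical. It is Cauchy's interlacing theorem together with Cramer's rule for $\bm v^T(A_*-zI)^{-1}\bm v$.

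\begin{lemma}{\rm\cite{Gol}}\label{sec}
We have $d_j\leq\mu_j\leq d_{j+1}$ for $1\leq j<n$, and
\begin{equation}\label{char}
\prod_{j=1}^{n-1}(\mu_j-z)=\sum_{i=1}^nv_i^2\prod_{l\neq i}(d_l-z),\qquad z\in\RR.
\end{equation}
\end{lemma}

Setting $z=0$ gives, for $1\leq k<n$,
\begin{equation}\label{prod}
d_1\cdots d_{k+1}\,m=\mu_1\cdots\mu_k\prod_{j=k+1}^{n-1}\frac{\mu_j}{d_{j+1}}\leq\mu_k^k .
\end{equation}

\begin{lemma}\label{det}
Let $\Theta=1/(\delta m)$. Then
\begin{itemize}
\item[\rm(i)] $\max\{d_2/\mu_1,\ 1+\tau^2\}\leq\Theta\leq1/v_1^2$;
\item[\rm(ii)] $\gamma v_1^2\leq\mu_1-\delta\leq Lv_1^2$;
\item[\rm(iii)] $\tau^2\leq\min\{L/\mu_1,\ L/(4\delta)\}$ and $L/\mu_1\leq s(\bm x_*)\leq1+L/\mu_1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Use \eqref{prod} with $k=1$, the bound $\|A_*^{-1}\bm v\|^2\leq m/\delta$, and $m\geq v_1^2/\delta$.

(ii) A unit vector $\bm z$ satisfies $\gamma(1-z_1^2)\leq\bm z^TA_*\bm z-\delta\leq L(1-z_1^2)$. The maximum of $z_1^2$ over unit vectors $\bm z\perp\bm v$ is $\|P\bm u_1\|^2=1-v_1^2$.

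(iii) The vector $\bm w=A_*^{-1}\bm v/m-\bm v$ is orthogonal to $\bm v$ and has norm $\tau$. Hence
$$
\mu_1\tau^2\leq\bm w^TA_*\bm w=\bm v^TA_*\bm v-1/m\leq d_n-d_1=L .
$$
The next bound is Kantorovich's inequality. Averaging $(d_1^{-1}-d_i^{-1})(d_i^{-1}-d_n^{-1})\geq0$ with the weights $v_i^2$ yields
$$
1+\tau^2\leq\frac{d_1+d_n}{d_1d_nm}-\frac1{d_1d_nm^2}\leq\frac{(d_1+d_n)^2}{4d_1d_n}=1+\frac{L^2}{4\delta d_n}\leq1+\frac L{4\delta}.
$$
Finally, $s(\bm x_*)=(L+\delta)/\mu_1$ and $0<\delta\leq\mu_1$.
\end{proof}

In a trust-region method the radius may be adjusted after $\bm g$ is known. The following theorem covers this situation.

\begin{theorem}\label{radius}
For every $\D>0$,
\begin{equation}\label{twothirds}
\D\mu_1\geq|g_1|^{2/3}(g_1^2+g_2^2)^{1/6}.
\end{equation}
Consequently, under \eqref{model},
$$
\PP\Big(\inf_{\D>0}\D\mu_1\leq\e\Big)\leq1.4\Big(\frac\e\sigma\Big)^{3/2},\qquad
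\EE\sup_{\D>0}\frac1{\D\mu_1}\leq\frac{\Gamma(1/6)}{\sqrt2\,\Gamma(2/3)\,\sigma}<\frac{2.91}\sigma .
$$
\end{theorem}
\begin{proof}
We have $\mu_1\geq\delta$, and $\mu_1\geq d_2v_1^2$ by Lemma \ref{det}(i). Since $g_i=-\D d_iv_i$,
$$
(\D\mu_1)^3\geq(\D\delta v_1)^2\,\D d_2\geq g_1^2\,(g_1^2+g_2^2)^{1/2}.
$$
The variables $|g_1|$ and $|g_2|$ are independent, and each stochastically dominates $\sigma\chi_1$. The right side of \eqref{twothirds} increases in both, so it suffices to estimate it for $\bar{\bm g}=\bm 0$. If it is at most $\e$, then $|g_1|\leq\e^{3/2}|g_2|^{-1/2}$. This event has probability at most $\sqrt{2/\pi}\,(\e/\sigma)^{3/2}\,\EE\chi_1^{-1/2}$, and $\sqrt{2/\pi}\,\EE\chi_1^{-1/2}=2^{1/4}\Gamma(1/4)/\pi<1.4$. In polar coordinates, the mean of its reciprocal is $\sigma^{-1}\,\EE\chi_2^{-1}\,\EE|\cos\theta|^{-2/3}$ with $\theta$ uniform. The two expectations equal $\sqrt{\pi/2}$ and $\Gamma(1/6)/(\sqrt\pi\,\Gamma(2/3))$.
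\end{proof}

\section{Distribution of the Condition Numbers of the Solution $\bm x_*$ and the Multiplier $\bm{\la_*}$}
From now on the radius is fixed before the noise is drawn.

\subsection{The solution for an arbitrary matrix}
We prove \eqref{main0} by freezing all but $k+1$ coordinates of $\bm g$. The ill-conditioned part of such a slice may be long, curved and disconnected. The next lemma shows that its volume is nevertheless no larger than for a multiple of the identity matrix in $\RR^{k+1}$.

\begin{lemma}\label{slice}
Let $\D=1$, let $A$ have distinct eigenvalues, and let $1\leq k<n$ and $p=k+1$. For any fixed $g_{p+1},\ldots,g_n$, the volume of
$$
S_\e=\{(g_1,\ldots,g_p)\in\RR^p:\ g_1\neq0,\ \mu_k\leq\e\}
$$
is at most that of a ball of radius $\e$ in $\RR^p$.
\end{lemma}
\begin{proof}
(i) We first introduce coordinates on the slice. Let
$$
r(\delta)=\Big(1-\sum_{i>p}\frac{g_i^2}{(\gamma_i+\delta)^2}\Big)^{1/2},
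$$
defined on the open half-line $\mathcal I$ of those $\delta>0$ for which the bracket is positive. The function $r$ is smooth and nondecreasing. With $D={\rm diag}(d_1,\ldots,d_p)$, put
$$
\Phi(\delta,\bm\theta)=-r(\delta)D\bm\theta,\qquad(\delta,\bm\theta)\in\mathcal I\times\Sph^k .
$$
Suppose that $\theta_1\neq0$ and $(g_1,\ldots,g_p)=\Phi(\delta,\bm\theta)$. By Theorem \ref{kkt}, the multiplier is $\delta-\alpha_1$, and the solution has coordinates $v_i=r\theta_i$ for $i\leq p$ and $v_i=-g_i/d_i$ for $i>p$. Conversely, every point of the slice with $g_1\neq0$ arises in this way from exactly one pair $(\delta,\bm\theta)$.

(ii) Next we bound the Jacobian $J$ of $\Phi$. We have $\partial_\delta\Phi=-D(r'\bm\theta+rD^{-1}\bm\theta)$, and the derivative along a tangent vector $\bm t\perp\bm\theta$ is $-rD\bm t$. Also $rr'=\sum_{i>p}v_i^2/d_i$. Therefore
\begin{equation}\label{jac}
J=\det D\cdot r^{k}\,(r'+r\bm\theta^TD^{-1}\bm\theta)=r^{k-1}d_1\cdots d_p\,m .
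\end{equation}
As $r\leq1$ and $k\geq1$, inequality \eqref{prod} gives $J\leq\mu_k^k$.

(iii) We claim that $\partial_\delta\mu_k\geq1$ whenever $\bm\theta$ has no zero coordinate. For $\nu\in(\gamma_k,\gamma_{k+1})$ define
$$
F(\nu,\delta)=\frac1{r^2}\sum_{i=1}^n\frac{v_i^2}{\gamma_i-\nu}
=\sum_{i\leq p}\frac{\theta_i^2}{\gamma_i-\nu}+\sum_{i>p}\frac{g_i^2}{r(\delta)^2(\gamma_i+\delta)^2(\gamma_i-\nu)} .
$$
On this interval $\partial_\nu F>0$, and $F$ runs from $-\infty$ to $+\infty$. So it has a unique zero $\nu(\delta)$, which is smooth in $\delta$. By \eqref{char}, $\delta+\nu(\delta)$ is one of the $\mu_j$. It lies in $(d_k,d_{k+1})$, so it equals $\mu_k$. The sum over $i\leq p$ does not depend on $\delta$. Each term with $i>p$ is nonincreasing in $\delta$, because $\gamma_i>\nu$. Hence $\nu'(\delta)=-\partial_\delta F/\partial_\nu F\geq0$, which is the claim.

(iv) By the change of variables formula, (ii) and (iii),
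$$
{\rm vol}(S_\e)\leq\int_{\Sph^k}\int_{\mathcal I}{\bf 1}_{\{\mu_k\leq\e\}}\,\mu_k^k\,\partial_\delta\mu_k\ {\rm d}\delta\,{\rm d}\bm\theta
\leq|\Sph^k|\int_0^\e\mu^k\,{\rm d}\mu .
$$
The last expression is the volume of the ball.
\end{proof}

We can now prove the main theorem. It applies to Gaussian noise and also, for instance, to noise that is uniform in a ball.

\begin{theorem}\label{main}
Let $\bm g=\bar{\bm g}+\bm\xi$, where the density of $\bm\xi$ is a nonincreasing function of $\|\bm\xi\|$. For all $A$, $\bar{\bm g}$, $1\leq k<n$ and $\e>0$,
\begin{equation}\label{dom}
\PP(\D\mu_k\leq\e)\leq\PP\big(\xi_1^2+\cdots+\xi_{k+1}^2\leq\e^2\big).
\end{equation}
For each $n$, $k$, $\D$ and $\e$, the right side is the supremum of the left side over $A$, already for $\bar{\bm g}=\bm 0$.
\end{theorem}
\begin{proof}
Take $\D=1$ and $p=k+1$, and suppose first that the eigenvalues are distinct. On each slice, the density of $\bm g$ is a nonincreasing function of the distance to $(\bar g_1,\ldots,\bar g_p)$. Among sets of a given volume, the integral of such a function is largest on a ball with this center. By Lemma \ref{slice}, the integral over $S_\e$ is thus at most the integral over the ball of radius $\e$. Integrating over $g_{p+1},\ldots,g_n$ gives \eqref{dom}.

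For fixed $\bm g$ with $g_1\neq0$, the positive root $\delta$ of $\sum_ig_i^2/(\gamma_i+\delta)^2=1$ depends continuously on $\gamma_2,\ldots,\gamma_n$. The same then holds for $\bm v$ and $\mu_k$. Approximate a general $A$ by diagonal matrices with distinct eigenvalues. Fatou's lemma bounds $\PP(\mu_k<\e')$ by the right side of \eqref{dom} at $\e'$, and we let $\e'\downarrow\e$.

For the last assertion, take $\bar{\bm g}=\bm 0$ and $A={\rm diag}(0,\ldots,0,L,\ldots,L)$ with $p$ zeros. Interlacing gives $\mu_k=\delta$, and
$$
1-\frac{\|\bm\xi\|^2}{L^2}\leq\frac{\xi_1^2+\cdots+\xi_p^2}{\delta^2}\leq1 .
$$
So $\mu_k\to(\xi_1^2+\cdots+\xi_p^2)^{1/2}$ almost surely as $L\to\infty$. The limit has a continuous distribution, and therefore the probabilities converge.
\end{proof}

\begin{corollary}\label{mean}
Under \eqref{model}, for every $t>0$,
$$
\PP\big(\|(PA_*P)^\dag\|\geq t\big)\leq1-e^{-\D^2/(2\sigma^2t^2)},\qquad
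\PP\big(s(\bm x_*)\geq1+t\big)\leq1-e^{-R^2/(2t^2)},
$$
and
$$
\EE\|(PA_*P)^\dag\|\leq\sqrt{\frac\pi2}\,\frac\D\sigma,\qquad\EE\,s(\bm x_*)\leq1+\sqrt{\frac\pi2}\,R .
$$
The constant $\sqrt{\pi/2}$ is best possible in both bounds, for each $n\geq3$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with $k=1$ and Lemma \ref{det}(iii), noting that $\PP(\chi_2\leq a)=1-e^{-a^2/2}$ and $\EE\chi_2^{-1}=\sqrt{\pi/2}$. For the matrices at the end of the last proof, $s(\bm x_*)=1+L/\mu_1$, and Fatou's lemma gives $\liminf_{L\to\infty}\EE(1/\mu_1)\geq\sqrt{\pi/2}\,\D/\sigma$.
\end{proof}

\begin{remark}\label{pd}
Let $A$ be positive definite. On the event $\la_*>0$, the matrix $A_*$ and the solution are the same as for $A-\alpha_1I$. Thus the upper bounds of Sections 2 and 3 hold with probabilities and expectations restricted to this event. Otherwise the solution is almost surely interior, $\|\partial\bm x_*/\partial\bm g\|=1/\alpha_1$, and $|g_1|\leq\alpha_1\D$. The last inequality has probability at most $\sqrt{2/\pi}\,\alpha_1\D/\sigma$. Hence, for \emph{every} symmetric $A$,
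$$
\EE\left\|\frac{\partial\bm x_*}{\partial\bm g}\right\|\leq\Big(\sqrt{\frac\pi2}+\sqrt{\frac2\pi}\Big)\frac\D\sigma<2.06\,\frac\D\sigma .
$$
\end{remark}

\subsection{The multiplier and the effect of a spectral gap}
Here we show that ill-conditioning requires two independent coincidences. The coordinate $g_1$ must be small, and the remaining coordinates must lie near the boundary of an ellipsoid. The second event is controlled by a theorem of Kane on Gaussian surface area.

\begin{lemma}{\rm\cite[Theorem 2 of the arXiv version]{Kane}}\label{kane}
Let $\bm z$ be a standard Gaussian vector in any dimension, and let $K=\{f\geq0\}$ for a polynomial $f$ of degree $d$. Then
$$
\liminf_{h\downarrow0}h^{-1}\,\PP\big(0<{\rm dist}(\bm z,K)\leq h\big)\leq d/\sqrt{2\pi}.
$$
\end{lemma}

Let $B={\rm diag}(\gamma_2,\ldots,\gamma_n)$. If $g_2\neq0$, let $\zeta$ be the unique root in $(-\gamma,\infty)$ of
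$$
\psi(z)\equiv\sum_{i\geq2}\frac{g_i^2}{(\gamma_i+z)^2}=\D^2 .
$$

\begin{lemma}\label{zeta}
If $g_1g_2\neq0$, then $|\zeta|\leq\mu_1$. Under \eqref{model}, $\zeta$ is independent of $g_1$ and has a density bounded by $\sqrt{2/\pi}\,\D/\sigma$.
\end{lemma}
\begin{proof}
Take $\D=1$. The function $\psi$ is decreasing and $\psi(\delta)=1-v_1^2$, so $\zeta\leq\delta\leq\mu_1$. Put $\nu=\mu_1-\delta\in[0,\gamma]$. We show that $\zeta\geq-\nu$, which is clear if $\nu=\gamma$. If $\nu<\gamma$, then \eqref{char} at $z=\mu_1$ reads
\begin{equation}\label{nu}
v_1^2=\nu\sum_{i\geq2}\frac{v_i^2}{\gamma_i-\nu}.
\end{equation}
Adding $\sum_{i\geq2}v_i^2$ to both sides and using $1\leq\gamma_i/(\gamma_i-\nu)\leq d_i/(\gamma_i-\nu)$, we get
$$
1=\sum_{i\geq2}\frac{v_i^2\gamma_i}{\gamma_i-\nu}\leq\sum_{i\geq2}\frac{v_i^2d_i^2}{(\gamma_i-\nu)^2}=\psi(-\nu).
$$
Thus $\zeta\geq-\nu\geq-\mu_1$.

The root $\zeta$ depends only on $\bm g'=(g_2,\ldots,g_n)^T$. For $z>-\gamma$, we have $\zeta\leq z$ if and only if $\bm g'$ lies in the ellipsoid $K_z=\{(B+zI)\bm y:\|\bm y\|\leq1\}$. Writing $\PP(\bm g'\in K_z)$ as an integral over the unit ball shows that it is smooth in $z$. Every point of $K_{z+h}$ is within distance $h$ of $K_z$. Lemma \ref{kane} with $d=2$, applied to $(K_z-\bar{\bm g}')/\sigma$, bounds the derivative by $\sqrt{2/\pi}/\sigma$.
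\end{proof}

The second main theorem follows.

\begin{theorem}\label{mult}
Under \eqref{model}, for all $t>0$,
\begin{equation}\label{tautail}
\PP(\tau\geq t)\leq\min\Big\{1,\frac R{5t^3}\Big\}\min\Big\{1,\frac{8R}{5t^2}\Big\},
\end{equation}
and $\EE\,s(\la_*)\leq(1+R^{1/3})\max\{1,1/\D\}$. If $\gamma>0$, $\e>0$ and $b=\D\e/\sigma$, then
\begin{equation}\label{gaptail}
\PP(\mu_1\leq\e)\leq\min\Big\{1,\frac{5b}{16}\sqrt{\frac\e\gamma}\Big\}\min\Big\{1,\frac{8b}5\Big\}\leq\frac{b^2}2\sqrt{\frac\e\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
Since $\sqrt{2/\pi}<4/5$, Lemma \ref{zeta} gives, for $a_1,a_2\geq0$,
$$
\PP\big(|g_1|\leq\D a_1,\ |\zeta|\leq a_2\big)\leq\min\Big\{1,\frac{4\D a_1}{5\sigma}\Big\}\min\Big\{1,\frac{8\D a_2}{5\sigma}\Big\}.
$$
Recall that $|g_1|=\D\delta|v_1|$. If $\tau\geq t$, Lemma \ref{det} yields $|v_1|\leq1/t$, $\delta\leq L/(4t^2)$ and $\mu_1\leq L/t^2$. Taking $a_1=L/(4t^3)$ and $a_2=L/t^2$ proves \eqref{tautail}. Integrating its first factor gives $\EE\tau\leq\frac32(R/5)^{1/3}\leq R^{1/3}$.

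If $\mu_1\leq\e$, Lemma \ref{det}(ii) yields
$$
\delta|v_1|\leq\delta\sqrt{\frac{\e-\delta}\gamma}\leq\frac2{3\sqrt3}\,\e\sqrt{\frac\e\gamma}.
$$
Take this bound as $a_1$, and take $a_2=\e$. As $8/(15\sqrt3)<5/16$, we obtain \eqref{gaptail}.
\end{proof}

\begin{example}\label{cusp}
We show that \eqref{twothirds}, \eqref{tautail} and \eqref{gaptail} are sharp up to absolute constants. Let $A={\rm diag}(0,L)$, $\D=1$ and $\bar{\bm g}=(0,L)^T$. Then
$$
\mu_1=\delta+Lv_1^2,\qquad\tau=L|v_1v_2|/\mu_1 .
$$
For $0<h\leq1/8$, consider the rectangle
$$
Q_h=\{\bm g:\ 0<|g_1|\leq Lh^3,\ \ L(1-h^2)\leq g_2\leq L\}.
$$
On $Q_h$ we have $v_1^2\geq1-L^2/(L+\delta)^2\geq\delta/(L+\delta)$. Hence $\delta^3/(L+\delta)\leq g_1^2\leq L^2h^6$, which forces $\delta\leq2Lh^2$. It follows that $\delta\leq2Lv_1^2$, that $|v_2|\geq(1-h^2)/(1+2h^2)\geq1-3h^2$, and that $v_1^2\leq6h^2$. Therefore
$$
\mu_1\leq8Lh^2,\qquad\tau\geq\frac{|v_2|}{3|v_1|}\geq\frac1{8h}\qquad\mbox{on }Q_h .
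$$
Bounding the standard normal density from below on $[-1,1]$ gives
$$
\PP(\bm g\in Q_h)\geq\frac1{\pi e}\min\{1,Rh^3\}\min\{1,Rh^2\}.
$$
With $h=1/(8t)$, this matches \eqref{tautail} for all $t\geq1$ and $R>0$. The choice $t=R^{1/3}$ shows that $\EE\tau$ has order $R^{1/3}$ for $R\geq1$. With $\e=8Lh^2$, it matches the first bound in \eqref{gaptail} for all $\e\leq\gamma/8$. Finally, if $0<|g_1|\leq|g_2|/512$ and we choose $\D=|g_2|/L$, rescaling gives $\D\mu_1\leq8|g_1|^{2/3}|g_2|^{1/3}$. So the exponent $3/2$ in Theorem \ref{radius} cannot be improved.
\end{example}

If the matrix is noisy as well, the exponent $5/2$ needs no gap assumption.

\begin{corollary}
Let $A=\bar A+\omega W$, where $\bar A$ is any symmetric matrix, $\omega>0$, $W=(G+G^T)/2$, and $G$ has independent standard Gaussian entries, independent of $\bm g$. Under \eqref{model},
$$
\PP(\la_*>0,\ \mu_1\leq\e)\leq\frac{(2n)^{1/4}}2\Big(\frac{\D\e}\sigma\Big)^2\sqrt{\frac\e\omega}.
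$$
\end{corollary}
\begin{proof}
By \eqref{gaptail}, Remark \ref{pd} and Jensen's inequality, it suffices to prove that $\EE\gamma^{-1}\leq\sqrt{2n}/\omega$. The matrix $W$ is a standard Gaussian vector in the space of symmetric matrices with the Frobenius norm. On this space $-\alpha_1$ is convex and Lipschitz. On the open set $\{\gamma>0\}$, which has full measure, it is smooth, with gradient $-\bm u_1\bm u_1^T$ and second derivative $2\sum_{j\geq2}(\bm u_j^TE\bm u_1)^2/\gamma_j$ in the direction $E$. Its Laplacian there is $\sum_{j\geq2}\gamma_j^{-1}$, and by convexity its distributional Laplacian is at least this function. Gaussian integration by parts now gives
$$
\omega\,\EE\gamma^{-1}\leq\EE(-\bm u_1^TW\bm u_1)\leq\EE\,\la_{\max}(-W)\leq\sqrt{2n},
$$
where the last inequality is \cite[Theorem II.11]{DS} in our normalization.
\end{proof}

\subsection{Exact tails for a fixed matrix}
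Let $\rho$ be the density of $\bm g/\D$. Formula \eqref{jac} with $p=n$ shows that $(\delta,\bm v)$ has the joint density
\begin{equation}\label{joint}
\det(B+\delta I)\cdot\delta m\cdot\rho(-A_*\bm v)\qquad\mbox{on }(0,\infty)\times\Sph^{n-1}.
\end{equation}
The factor in front of $\rho$ is $\mu_1\cdots\mu_{n-1}$. It is the Hessian determinant in the Kac--Rice formula, which was used for this problem in \cite{FL}.

\begin{theorem}\label{exact}
Assume \eqref{model} and $\gamma>0$. For $\bm w\in\Sph^{n-2}$ put $q(\bm w)=\bm w^TB^{-1}\bm w$, and let
$$
C_a=\det B\int_{\Sph^{n-2}}q(\bm w)^a\,\rho(0,-B\bm w)\,{\rm d}\bm w ,
$$
with counting measure if $n=2$. As $t\to\infty$,
\begin{itemize}
\item[\rm(i)] $\PP(s(\bm x_*)\geq t)\sim\frac45\,C_{3/2}\,L^{5/2}\,t^{-5/2}$;
\item[\rm(ii)] $\PP(\tau\geq t)\sim\frac2{15}\,C_{-1}\,t^{-5}$;
\item[\rm(iii)] $\PP(\kappa(A_*)\geq t)\sim t^{-1}L\det B\int_{\Sph^{n-1}}v_1^2\,\rho\big((\alpha_1I-A)\bm v\big)\,{\rm d}\bm v$.
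\end{itemize}
\end{theorem}
\begin{proof}
For small $h>0$, substitute
$$
\delta=h^2Z,\qquad\bm v=\big(hY,\ \sqrt{1-h^2Y^2}\,\bm w\big),\qquad Z>0,\quad\bm w\in\Sph^{n-2},
$$
and write $q=q(\bm w)$ and $T=Y^2+qZ$. Then ${\rm d}\delta\,{\rm d}\bm v=h^3(1-h^2Y^2)^{(n-3)/2}\,{\rm d}Z\,{\rm d}Y\,{\rm d}\bm w$ and $\delta m=h^2(T+o(1))$. So \eqref{joint} becomes
$$
h^5\big(\det B\cdot T\cdot\rho(0,-B\bm w)+o(1)\big)\,{\rm d}Z\,{\rm d}Y\,{\rm d}\bm w ,
$$
uniformly for bounded $(Y,Z)$ as $h\to0$.

Fix $(Y,Z,\bm w)$. By Lemma \ref{det}(ii), $\nu=\mu_1-\delta=O(h^2)$, and \eqref{nu} then gives $\nu/h^2\to Y^2/q$. Also $h\|A_*^{-1}\bm v\|\to|Y|/Z$ and $m\to T/Z$. Thus
$$
\mu_1/h^2\to T/q,\qquad h\tau\to|Y|/T .
$$
By Lemma \ref{det}, the event $\mu_1\leq h^2$ implies $Z+\gamma Y^2\leq1$, and the event $\tau\geq1/h$ implies $|Y|\leq1$ and $Z\leq L/4$. Both events therefore stay in a fixed bounded region. The sets $T=q$ and $T=|Y|$ are null, so dominated convergence applies. The limiting inner integrals are
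\begin{align*}
\iint_{Z>0,\ T\leq q}T\,{\rm d}Z\,{\rm d}Y&=\frac1q\int_0^q2T^{3/2}\,{\rm d}T=\frac45q^{3/2},\\
\iint_{Z>0,\ T\leq|Y|}T\,{\rm d}Z\,{\rm d}Y&=\frac1q\int_0^1(Y^2-Y^4)\,{\rm d}Y=\frac2{15q}.
\end{align*}
This proves (ii), as well as $\PP(\mu_1\leq\e)\sim\frac45C_{3/2}\,\e^{5/2}$. The latter gives (i) by Lemma \ref{det}(iii).

Finally, $\delta m\to v_1^2$ uniformly on $\Sph^{n-1}$ as $\delta\to0$. By \eqref{joint}, the density of $\delta$ tends at $0$ to $\det B$ times the integral in (iii). Since $\kappa(A_*)=1+L/\delta$, statement (iii) follows.
\end{proof}

\begin{remark}
For $\gamma>0$, the moments of order $a>0$ of $\kappa(A_*)$, $s(\bm x_*)$ and $s(\la_*)$ are thus finite exactly when $a<1$, $a<5/2$ and $a<5$, respectively. The multiplier is also an eigenvalue of a $2n\times2n$ matrix \cite{AINT}. By the formulas in \cite{FW,JW}, its condition number as an eigenvalue of that matrix is
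$$
\frac{1+\|A_*^{-1}\bm v\|^2}{2m}\geq\frac m2\geq\frac{v_1^2}{2\delta}.
$$
This has infinite mean as well, because \eqref{joint} is bounded below on $\{\delta\leq1,\ v_1^2\geq1/2\}$.
\end{remark}

\begin{remark}
The exponent $5/2$ has a counterpart in physics. For a particle at the global minimum of a one-dimensional random potential, Gurarie and Chalker \cite{GC} discuss a density of oscillation frequencies that vanishes to fourth order. That law corresponds to the exponent $5/2$ for the curvature, and the scaling in the proof above is the same quartic scaling.
\end{remark}

\section{When the TRS Is Known to Be in the Nearly Hard Case}
The bounds of Section 3 average over all instances, and most instances are not nearly hard. We now prescribe the multiplier. By \eqref{joint}, the conditional density of $\bm v$ given $\delta$ is proportional to $m\,\rho(-A_*\bm v)$. We use this version of the conditional distribution for every $\delta>0$.

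\begin{theorem}\label{near}
Assume \eqref{model}, and let $N=n+\|\bar{\bm g}\|\big(\|\bar{\bm g}\|/4+\D\delta\big)/\sigma^2$. For every $\delta>0$,
$$
\frac{d_n}{d_2}\leq\EE\big(s(\bm x_*)\,\big|\,\delta\big)\leq N\,\frac{d_n}{d_2},\qquad
\EE\big(s(\la_*)^2\,\big|\,\delta\big)\leq N\max\Big\{1,\frac1{\D^2}\Big\}.
$$
In particular, if $\gamma>0$, both conditional means remain bounded as $\delta\to0$, although $\kappa(A_*)\to\infty$.
\end{theorem}
\begin{proof}
Take $\D=1$. The lower bound follows from $\mu_1\leq d_2$. For the upper bounds it suffices, by Lemma \ref{det}(i), to prove that $\EE(\Theta\,|\,\delta)\leq N$. Let $U(\bm v)=\|A_*\bm v+\bar{\bm g}\|^2/(2\sigma^2)$, and let $\langle\cdot\rangle$ be the average over $\Sph^{n-1}$ with weight $e^{-U}$. The factor $m$ in the conditional density cancels against $\Theta$, so that
\begin{equation}\label{cancel}
\EE(\Theta\,|\,\delta)=\frac{\langle m\Theta\rangle}{\langle m\rangle}=\frac1{\langle\delta m\rangle}\leq\frac1{\langle v_1^2\rangle}.
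\end{equation}
The tangent field $X(\bm v)=v_1(\bm u_1-v_1\bm v)$ has divergence $1-nv_1^2$ on the sphere. Integration by parts gives
$$
\sigma^2\big(1-n\langle v_1^2\rangle\big)=\sigma^2\langle X^T\nabla U\rangle
=\delta\bar g_1\langle v_1\rangle+\big\langle v_1^2\big(\delta^2-\|A_*\bm v\|^2-\bar{\bm g}^TA_*\bm v\big)\big\rangle .
$$
The weight is an even function of $v_1$ times $e^{-\delta\bar g_1v_1/\sigma^2}$, so $\bar g_1\langle v_1\rangle\leq0$. With $a=\|A_*\bm v\|-\delta\geq0$, we have
$$
\delta^2-\|A_*\bm v\|^2-\bar{\bm g}^TA_*\bm v\leq-a^2+\|\bar{\bm g}\|(a+\delta)\leq\|\bar{\bm g}\|^2/4+\|\bar{\bm g}\|\delta .
$$
Hence $1\leq N\langle v_1^2\rangle$, and \eqref{cancel} finishes the proof.
\end{proof}

\begin{example}
Both terms of the limit $N\to n+\|\bar{\bm g}\|^2/(4\sigma^2)$, as $\delta\to0$, are sharp. Let $\D=1$ and $A={\rm diag}(0,\gamma,\ldots,\gamma)$ with $\gamma>0$. Then $d_n=d_2$, and $\mu_j=d_2$ for $j\geq2$, so \eqref{prod} gives $s(\bm x_*)=\Theta$. Moreover, $\delta m(1+\tau^2)$ is at most $1$, and it tends to $1$ as $\delta\to0$ if $v_1\neq0$. Thus the conditional means of $s(\bm x_*)$ and $s(\la_*)^2$ both tend to $1/\langle v_1^2\rangle$, where the average is taken at $\delta=0$.

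If $\bar{\bm g}=\bm 0$ and $\sigma\to\infty$, the weight becomes uniform, and this limit tends to $n$. If $n=2$ and $\bar{\bm g}=(0,2\gamma)^T$, then $U=\gamma^2(v_2+2)^2/(2\sigma^2)$ has its only minimum at $(0,-1)^T$, and near that point $U=\gamma^2(1+v_1^2+O(v_1^4))/(2\sigma^2)$. Laplace's method gives $1/\langle v_1^2\rangle\sim\gamma^2/\sigma^2=\|\bar{\bm g}\|^2/(4\sigma^2)$ as $\sigma\to0$.
\end{example}

\section{Conclusion}
We have measured how often a TRS with a noisy linear term is ill-conditioned. For the solution, the worst case is given exactly by the $\chi$ distributions, with no dependence on the matrix or the dimension. The tail exponent is $3/2$ if the radius may be chosen after the noise, $2$ for the worst matrix at a fixed radius, and $5/2$ for a fixed matrix with a simple smallest eigenvalue. For the multiplier, the worst-case exponent at a fixed radius is $5$, and the worst-case mean has order $R^{1/3}$ for large $R$. When the smallest eigenvalue is simple, both means stay bounded on approaching the hard case.

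Two questions remain. Our proofs use the rotational symmetry of the noise, and we do not know whether dimension-free bounds hold for independent non-Gaussian errors in the entries of $\bm g$. It would also be of interest to find the analogue of \eqref{main0} for ellipsoidal trust regions.

\end{document}
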